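# A Counting Perspective for Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speculative decoding speeds up sampling from a large language model by letting a small model propose tokens. Yin, Chen, Huang and Wang computed its expected number of rejections and proved that no unbiased token-by-token rule has fewer. They also analyzed a batch variant and the tradeoff between rejections and bias. We give short, self-contained proofs of all five of their theorems at full strength. Optimality follows from a count that holds on every run: a rejection supplies at most one token that the draft model proposes too rarely. The batch formula takes one conditional expectation, and the two tradeoff theorems are the equality cases of one chain of inequalities.

## 1 Introduction

An autoregressive Transformer needs one forward pass for each token it produces, so long responses from large models are slow. *Speculative decoding* (SD) [1, 2] reduces this cost. A small model $p$ drafts a continuation, and the large model $q$ checks it in one parallel pass. The first rejected token is replaced, and drafting resumes. The output has law $q$, and the running time is governed by the number of rejections.

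Yin et al. [3] determined the limit of this method. Their central result is that the least expected number of rejections among unbiased rejection-based algorithms is

$$
\mathfrak C(p,q):=\sum_{n=1}^T\mathbb E_{x_{1:n-1}\sim q}\Big[\mathsf{TV}\big(p(\cdot\mid x_{1:n-1}),\,q(\cdot\mid x_{1:n-1})\big)\Big],
$$

and that SD attains it. Their lower bound first uses a case analysis to determine which acceptance probabilities an unbiased algorithm can have. This suggests a question:

> *Can the rejections be counted without working out what the algorithm does?*

They can. Call a token *scarce* if, at the current prefix, $q$ gives it more probability than $p$ does. On every run of every rejection-based algorithm,

$$
\#\{\text{rejections}\}\ \ge\ \#\{\text{scarce tokens output}\}-\#\{\text{scarce drafts examined}\}.
$$

For an unbiased algorithm the right side has mean $\mathfrak C(p,q)$, which is the lower bound (Theorem 2). The argument mentions neither the acceptance probabilities nor the replacement distributions.

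Next, we treat the main result of [3] on batch decoding (Theorem 3). The previous rejection affects the chance of the next one, but not the law of the next token. The exact formula and its recursion can be read off from this fact.

Finally, we write the sum of rejection probability and bias as a sum of pointwise maxima. This gives all optimal replacement distributions (Theorem 4) and the linear Pareto front, with a converse (Theorem 5).

Theorems are numbered as in [3]. Appendix A compares the proofs, and Appendices B–E give them in full. They invoke no outside result.

### 1.1 Related works

**Speculative decoding and its variants.** SD and its one-token analysis are due to Leviathan et al. [1] and Chen et al. [2]. We repeat their calculation for Theorem 1 and claim nothing new there. Testing several drafts against successive residual distributions comes from Miao et al. [4]. The recursive view that we use for its unbiasedness is also known; see Jeon et al. [5]. Splitting the batch analysis according to the previous rejection is an idea of [3].

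**Theory of speculative decoding.** The closest work on the lower bound is by Sun et al. [6], who obtain one-token optimality by quoting the maximal coupling theorem. Our counting inequality is the classical test-set step behind that theorem [7, Proposition 4.7]. What we add is its direct use along the whole run, with a test set that depends on the prefix. Sun et al. [8] show that rules which look ahead in the draft can beat SD. Zhao and Cai [9] recover Theorem 1 from a Markov reward process that covers more general drafters.

For biased decoding, Wang et al. [10] and Zorel et al. [11] show that mixtures of $p$ and $q$ attain the one-token Pareto front. The latter use the metric property of total variation. Li et al. [12] find a replacement distribution that minimizes an upper bound on the bias. Theorem 4 instead asks for every exact one-token minimizer for an arbitrary acceptance rule.

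## 2 Preliminaries

### 2.1 Background on decoding

**Models.** Fix a prompt, a finite vocabulary $\mathcal V$ and a horizon $T$. Write $p_n=p(\cdot\mid x_{1:n-1})$ and $q_n=q(\cdot\mid x_{1:n-1})$ for the draft and target distributions at the current output prefix. An algorithm is *unbiased* if its output has law $q(x_{1:T})=\prod_n q_n(x_n)$.

Let $z^+=\max\{z,0\}$. For distributions $p,q$ on $\mathcal V$, the entries of $q-p$ sum to zero, so

$$
\mathsf{TV}(p,q):=\tfrac12\sum_x|q(x)-p(x)|=\sum_x(q(x)-p(x))^+=q(S)-p(S),\qquad S=\{x:q(x)>p(x)\}. \tag{1}
$$

The *residual distribution* is $[q-p]_+=(q-p)^+/\mathsf{TV}(p,q)$. When $p=q$ it is never sampled, and we set it to $q$.

**Rejection-based decoding.** The following round is repeated until $T$ tokens have been output.

1. Draft a continuation of the current output from $p$, up to position $T$, and score it with $q$.
2. Examine the draft from left to right. At position $n$, accept the draft token $\tilde x_n$ with probability $b_n$. If it is accepted, set $x_n=\tilde x_n$ and $R_n=0$.
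3. At the first rejection, draw $x_n$ from a distribution $\mathcal P_n$, set $R_n=1$, and discard the rest of the draft.

**Speculative decoding.** SD is the choice $b_n=\min\{1,q_n(\tilde x_n)/p_n(\tilde x_n)\}$ and $\mathcal P_n=[q_n-p_n]_+$.

### 2.2 Problem setup

**Cost.** We measure cost by $N_{\rm rej}=\sum_{n=1}^TR_n$. It differs from the number of calls to the large model by at most one.

**Admissible rules.** Let $\mathcal H_{n-1}$ record the examined drafts, decisions and outputs at positions before $n$. We allow $b_n$ and $\mathcal P_n$ to depend on $\mathcal H_{n-1}$ and $\tilde x_n$. This includes the class of [3], where $b_n$ is a function of $x_{1:n-1}$ and $\tilde x_n$.

No decision depends on an unexamined draft token, so each draft token may be sampled at the moment it is examined. By then its predecessors in the round have been accepted and belong to the output. Hence

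$$
\mathbb P(\tilde x_n=x\mid\mathcal H_{n-1})=p_n(x). \tag{2}
$$

## 3 Analysis on Efficiency and Optimality by Counting

We begin with the cost of SD itself. The proof is in Appendix B.

**Theorem 1.** *Speculative decoding is unbiased and satisfies $\mathbb E[N_{\rm rej}]=\mathfrak C(p,q)$.*

### 3.1 Optimality among rejection-based algorithms

Let $S_n=\{x:q_n(x)>p_n(x)\}$ be the set of scarce tokens at position $n$.

**Theorem 2 (Rejection lower bound).** *For every pair $(p,q)$, every unbiased rejection-based algorithm satisfies*

$$
\mathbb E[N_{\rm rej}]\ge\mathfrak C(p,q).
$$

*Equality holds if and only if, almost surely, every rejection replaces a draft that is not scarce by a scarce token.*

**Takeaways.** The equality condition comes with the proof in Appendix C, and it explains why Theorems 1 and 2 match. SD never rejects a scarce draft, and its residual distribution is supported on scarce tokens.

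**Remark (Lookahead).** The theorem fails if $b_n$ may depend on later drafts, as an example from [8] shows. Take $T=2$ and $\mathcal V=\{\mathsf a,\mathsf b\}$, with $p(\mathsf a)=2/3$ and $q(\mathsf a)=1/3$ at every prefix. Accept the draft $\mathsf{ab}$, and accept a first token $\mathsf b$. Accept $\mathsf{aa}$ with probability $1/4$, and otherwise replace its first token by $\mathsf b$. Whenever $x_1=\mathsf b$, use SD at position 2. The outputs $\mathsf{aa}$ and $\mathsf{ab}$ have probabilities $1/9$ and $2/9$, so the rule is unbiased. Yet $\mathbb E[N_{\rm rej}]=\frac13+\frac23\cdot\frac13=\frac59<\frac23=\mathfrak C(p,q)$.

### 3.2 Analysis for the batch algorithm

At each prefix $h$, define

$$
q^1=q(\cdot\mid h),\qquad q^{m+1}=[q^m-p(\cdot\mid h)]_+,\qquad \rho_k(h)=\prod_{m=1}^k\mathsf{TV}\big(q^m,p(\cdot\mid h)\big).
$$

We use batch SD as it is described in Section 3.2 of [3] and analyzed in that paper's appendix. A round starting at position $n$ draws $M$ independent continuations from $p$. Their first tokens are tested in order. If the $m$-th of these is $y$, it is accepted with probability $\min\{1,q^m(y)/p_n(y)\}$.

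- At the first success, the accepted token is output and $R_n=0$. The rest of that continuation alone is then verified as in SD.
- If all $M$ tests fail, then $x_n\sim q^{M+1}$, $R_n=1$, and the round ends.

Since position 1 starts a round, we put $R_0=1$. For $h\in\mathcal V^n$, let $f(h)=\mathbb P(x_{1:n}=h,\ R_n=1)$.

**Theorem 3 (Batch decoding).** *Batch SD is unbiased, and*

$$
\mathbb E[N_{\rm rej}]=\mathfrak C(p,q)-\underbrace{\sum_{n=1}^T\sum_{h\in\mathcal V^{n-1}}f(h)\big(\rho_1(h)-\rho_M(h)\big)}_{\text{batch improvement}}. \tag{3}
$$

*The weights are determined by $f(\varnothing)=1$ and*

$$
f(h,x)=\big(q(h)-f(h)\big)\,\rho_1(h)\,q^2(x\mid h)+f(h)\,\rho_M(h)\,q^{M+1}(x\mid h). \tag{4}
$$

The proof is in Appendix D.

**Takeaways.** Since $0\le\rho_1-\rho_M\le1$, the improvement lies between $0$ and $\sum_{n=1}^T\mathbb E[R_{n-1}]\le1+\mathbb E[N_{\rm rej}]$. Thus, for every $M$,

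$$
\tfrac12\big(\mathfrak C(p,q)-1\big)\le\mathbb E[N_{\rm rej}]\le\mathfrak C(p,q).
$$

However large the batch, this algorithm saves at most about half of the rejections.

## 4 Analysis on the Rejection–Bias Tradeoff

We now allow bias. As in [3], we consider one token at a fixed prefix. An acceptance rule $b:\mathcal V\to[0,1]$ and a replacement distribution $\mathcal P$ have rejection probability and output law

$$
r=\sum_x(1-b(x))p(x),\qquad \mu=bp+r\mathcal P.
$$

The least bias available with the rule $b$ is therefore

$$
\mathrm{Loss}^*(b):=\min_{\mathcal P}\mathsf{TV}(\mu,q)=\min_{\mathcal P}\tfrac12\sum_x\big|q(x)-b(x)p(x)-r\mathcal P(x)\big|.
$$

**Theorem 4 (Optimal replacement distributions).** *For every $b$,*

$$
\mathrm{Loss}^*(b)=\tfrac12\sum_x|q(x)-b(x)p(x)|-\tfrac r2\ \ge 0.
$$

*If $r>0$, put $A=(q-bp)/r$. A distribution $\mathcal P$ is optimal if and only if $\mathcal P(x)=0$ wherever $A(x)<0$, and $\mathcal P(x)\le A(x)$ elsewhere.*

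**Theorem 5 (Pareto front).** *For every $b$,*

$$
r+\mathrm{Loss}^*(b)\ge\mathsf{TV}(p,q).
$$

*Equality holds if and only if $b(x)\ge\min\{1,q(x)/p(x)\}$ whenever $p(x)>0$.*

Both theorems are proved in Appendix E.

**Takeaways.** The rules $b=\lambda+(1-\lambda)\min\{1,q/p\}$, for $0\le\lambda\le1$, have $r=(1-\lambda)\mathsf{TV}(p,q)$ and optimal bias $\lambda\,\mathsf{TV}(p,q)$. They trace the whole front. A rule that accepts some possible draft less often than SD does lies strictly above the front.

## 5 Discussions

**On the scope of the count.** Theorem 2 uses three facts: the examined draft has conditional law $p_n$, the output has law $q$, and acceptance copies the draft. It therefore covers rules that adapt to earlier rejections. Lookahead and batching escape it by changing the law of the draft token that is put forward.

**On what is not addressed.** Theorem 3 evaluates one batch algorithm and does not assert its optimality. Theorems 4 and 5 concern a single token. Yin et al. raise both batch optimality and the tradeoff for whole sequences as further questions, and we do not settle them here.

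# Appendix

## A Proof Sketch

Each of the three arguments rests on one displayed formula.

| Result | Steps in [3] | Replaced by |
|---|---|---|
| Theorem 2 | Reparametrize $b_n$, derive a balance equation, analyze two cases using the sets $\mathcal V_\pm$, apply a comparison lemma | The pathwise inequality (5) |
| Theorem 3 | Two cases and a backward induction for unbiasedness, then a Bayes-rule calculation given the prefix | The conditional law (6) given the full history |
| Theorems 4, 5 | An exchange argument, a norm bound, and a separate case analysis for the front | The two equality cases of (7) |

## B Proof of Theorem 1

**One step.** Consider one SD step with draft distribution $p$ and target $q$. It accepts and outputs $x$ with probability $\min\{p(x),q(x)\}$. It therefore rejects with probability

$$
1-\sum_x\min\{p(x),q(x)\}=\sum_x(q(x)-p(x))^+=\mathsf{TV}(p,q).
$$

Its output law is $\min\{p,q\}+\mathsf{TV}(p,q)\,[q-p]_+=\min\{p,q\}+(q-p)^+=q$.

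**The whole run.** By (2), this calculation applies given $\mathcal H_{n-1}$, with $p_n$ and $q_n$. The chain rule gives $x_{1:T}\sim q$. Averaging $\mathbb E[R_n\mid\mathcal H_{n-1}]=\mathsf{TV}(p_n,q_n)$ and summing over $n$ gives $\mathbb E[N_{\rm rej}]=\mathfrak C(p,q)$. ∎

## C Lower Bound

*Proof of Theorem 2.* On every run,

$$
R_n\ \ge\ \mathbf 1\{x_n\in S_n\}-\mathbf 1\{\tilde x_n\in S_n\}, \tag{5}
$$

because the right side is at most $1$ and vanishes when the draft is accepted. Given $x_{1:n-1}$, the set $S_n$ is fixed, $x_n$ has law $q_n$ by unbiasedness, and $\tilde x_n$ has law $p_n$ by (2). Taking expectations and using (1),

$$
\mathbb E[R_n]\ \ge\ \mathbb E\big[q_n(S_n)-p_n(S_n)\big]=\mathbb E_{x_{1:n-1}\sim q}\big[\mathsf{TV}(p_n,q_n)\big].
$$

Summing over $n$ proves the bound. Equality holds exactly when (5) is almost surely tight for every $n$, that is, when each rejection has $\tilde x_n\notin S_n$ and $x_n\in S_n$. ∎

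## D Batch Speculative Decoding

*Proof of Theorem 3.* Fix a prefix. A *$k$-test step* tests independent drafts against $q^1,\dots,q^k$ in turn, outputs the first one accepted, and draws from $q^{k+1}$ if all fail. By the one-step calculation in Appendix B, all tests fail with probability $\rho_k$.

The output law of this step does not depend on $k$. Indeed, adding a test replaces the final draw from $q^{k+1}$ by an SD step with target $q^{k+1}$, which has the same law. Taking $k=0$ shows that the output law is $q^1$.

Sample drafts only when they are examined, as in Section 2.2. Given $\mathcal H_{n-1}$, position $n$ is then an $M$-test step if $R_{n-1}=1$, and a $1$-test step otherwise. In both cases $x_n$ has law $q_n$, so batch SD is unbiased. Moreover, with all quantities evaluated at the prefix $x_{1:n-1}$,

$$
\mathbb P(x_n=x,\ R_n=1\mid\mathcal H_{n-1})=(1-R_{n-1})\,\rho_1\,q^2(x)+R_{n-1}\,\rho_M\,q^{M+1}(x). \tag{6}
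$$

Multiplying by $\mathbf 1\{x_{1:n-1}=h\}$ and taking expectations gives (4). Summing (6) over $x$ gives

$$
\mathbb E[R_n\mid\mathcal H_{n-1}]=\rho_1-R_{n-1}(\rho_1-\rho_M).
$$

Since $\rho_1=\mathsf{TV}(p_n,q_n)$, taking expectations and summing over $n$ gives (3). ∎

## E Proofs of Section 4

All sums are over $\mathcal V$. We have $r=\sum r\mathcal P$, and (1) gives $\mathsf{TV}(\mu,q)=\sum(q-bp-r\mathcal P)^+$. Add these using $s+(t-s)^+=\max\{s,t\}$. Since $r\mathcal P\ge0$ and $b\le1$,

$$
r+\mathsf{TV}(\mu,q)=\sum\max\{r\mathcal P,\ q-bp\}\ \ge\ \sum\max\{0,\ q-bp\}\ \ge\ \sum\max\{0,\ q-p\}=\mathsf{TV}(p,q). \tag{7}
$$

Both inequalities hold term by term.

*Proof of Theorem 4.* The first inequality in (7) is tight exactly when $r\mathcal P\le(q-bp)^+$ pointwise. For $r>0$, this is the stated condition on $\mathcal P$. Because $\sum(q-bp)^+\ge\sum(q-bp)=r$, it is met by normalizing $(q-bp)^+$. For $r=0$, every $\mathcal P$ meets it. These distributions are therefore precisely the minimizers, and

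$$
r+\mathrm{Loss}^*(b)=\sum(q-bp)^+=\tfrac12\sum|q-bp|+\tfrac r2.
$$

The loss is nonnegative because it is a distance. ∎

*Proof of Theorem 5.* By the last display, the claimed bound is the second inequality in (7). It is tight exactly when each $x$ satisfies $b(x)p(x)=p(x)$ or $b(x)p(x)\ge q(x)$. Equivalently, $bp\ge\min\{p,q\}$, which is the stated condition. ∎
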